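\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsfonts,amsmath}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\rrt}{\textsc{rrt}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Run Time of \textsc{rrt} and \textsc{rrt}-Connect\\ Among Random Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper analyzes the Rapidly-exploring Random Tree (\rrt) and \rrt-Connect among random barriers of size $\delta$, generated by site or lilypad percolation as proposed by Anand and Devroye. The dimension $d\ge2$ is fixed and samples are uniform on the whole unit cube. For every fixed positive barrier density and every step size $\epsilon$, both algorithms need, with high probability, $\Omega\left(\delta^{-d}/\min(\epsilon,\delta)\right)$ samples to travel a constant distance. The bound is tight when $\epsilon=\Omega(\delta)$ and the free sites are supercritical or the lilypads are sufficiently sparse. In that case, for typical barriers, the expected times to cross the giant cluster of free cells, to cover it, and to connect two distant cell centres in it are all $\Theta(\delta^{-d-1})$. Thus, at every step size, these planners need polynomially more samples than a probabilistic road map. The main tool is a pinning theorem: growth towards sufficiently distant targets dies out, even if an adversary who sees the barriers near the tree chooses the targets.
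\end{abstract}

\tableofcontents

\section{Introduction}

The Rapidly-exploring Random Tree (\rrt) goes back to a 1998 report of LaValle \cite{lavalle}. It plans a path by repeatedly drawing a random point and growing an edge of length at most $\epsilon$ towards that point from the closest vertex of a tree. A vertex is selected with probability proportional to the volume of its Voronoi region, so the work is concentrated on the frontier. This Voronoi bias is a usual reason for preferring the \rrt\ to the probabilistic road map \cite{prm} when a single path is wanted. It also drives \rrt-Connect \cite{connect} and the \rrt* \cite{star}.

Most of what is known about the speed of the tree concerns spaces without barriers. Arnold, Baryshnikov and LaValle \cite{abl} studied its convex hull in an idealized model. Anand and Devroye \cite{ad} showed that it covers the unit cube in expected time $\Theta(\epsilon^{-d}\log\frac1\epsilon)$, and reaches the far half of the unit square in expected time $O(\epsilon^{-3/2})$. With barriers, the completeness proof of Kleinbort et al.\ \cite{kleinbort} gives an expected run time of $O(L\nu^{-d-1})$ when there is a solution of length $L$, and both its clearance and the step size are at least $\nu$. That proof uses only samples that land next to the tree, so it gives the Voronoi bias no credit. Yershova et al.\ \cite{yershova} observed that the bias can be wasted on vertices that face a wall, and poor performance in clutter has been reported in experiments \cite{lai}. Percolation has been used to study the connectivity of road maps \cite{critical} and the existence of fast trajectories in a random forest \cite{forest}. We know of no earlier analysis of the run time of the \rrt\ among random barriers.

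Anand and Devroye proposed two such models, site percolation and lilypad percolation. For site percolation with cells of side $\epsilon$, they asked for the time the \rrt\ takes to spread, the time it takes to cover the largest component, and the run time of \rrt-Connect. We answer these questions for samples drawn uniformly from the whole cube, as in \cite{connect,kleinbort}. At every fixed positive barrier density for which the free cells are supercritical, all three times are
\[
\Theta\left(\epsilon^{-d-1}\right).
\]
In the plane, barriers of arbitrarily small fixed density therefore raise the time to spread from $O(\epsilon^{-3/2})$ to $\Theta(\epsilon^{-3})$. The main result is the lower bound. It holds in both models, at every positive density, and for every ratio of step size to barrier size. In particular, the bound of Kleinbort et al.\ has the right order on typical instances of the site model.

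One might have expected a fast phase at low density. There, the free cells contain long monotone paths, which a well-informed tree could follow using only distant targets. A blocked branch can also be replaced by one of its side branches. We prove that this replacement always fails eventually. The tree must keep waiting for samples that land within a bounded number of cells of its frontier.

\subsection{Organization}

After the definitions, we introduce an adversarial growth process called an explorer and prove a Sealing Lemma for it. The analysis then has three steps. The first shows that growth from distant targets dies out (Theorem~\ref{thm:pin}). The second turns this into a lower bound on the run time (Theorem~\ref{thm:lower}). The third gives the matching upper bound (Theorem~\ref{thm:theta}). We finish with a comparison to road maps and some open problems.

\section{Definitions}

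\subsection{Random Barriers}

Fix $d\ge2$. Let $\delta=1/N$ for an integer $N$, and divide the cube $[0,1)^d$ into $N^d$ half-open cubes of side $\delta$, called \emph{cells}. Distances are Euclidean unless stated otherwise.

\begin{dfn}
In the \emph{site model} with density $p\in(0,1)$, each cell is selected independently with probability $p$, and the barrier set $\mathcal O$ is the union of the closures of the selected cells. In the \emph{lilypad model} with density $\mu>0$, the set $\mathcal O$ is the union of the closed balls of radius $\delta$ centred at the points of a Poisson process of intensity $\mu\delta^{-d}$ on the cube.

A segment is \emph{free} if it lies in the cube and misses $\mathcal O$. A cell is \emph{free} if its interior misses $\mathcal O$. A \emph{cluster} is a connected component of free cells, where two cells are adjacent if they share a $(d-1)$-dimensional face.
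\end{dfn}

In the site model the clusters correspond to the connected components of the free space. Throughout, the density is fixed and $\delta\to0$.

\subsection{The Algorithms}

\begin{dfn}
Let $\epsilon\in(0,\infty]$. To \emph{extend} a tree towards a target $y$, find the vertex $x$ nearest to $y$, breaking ties by age. If $y\ne x$, put
\[
x'=x+\min(\epsilon,|y-x|)\frac{y-x}{|y-x|},
\]
and add the vertex $x'$ and the edge $[x,x']$ provided that this segment is free.

Let $v$ and $g$ be points of the cube. Let the \emph{samples} $Y_1,Y_2,\dots$ be independent, uniform on the cube, and independent of $\mathcal O$.
\begin{itemize}
\item The \rrt\ is rooted at $v$ and is extended towards $Y_i$ in iteration $i$.
\item The \emph{goal-biased} \rrt\ uses the target $g$ in place of $Y_i$ in some iterations. These iterations are chosen independently of the barriers and the samples.
\item \rrt-Connect has two trees, rooted at $v$ and $g$, which take turns. In iteration $i$ one of them is extended towards $Y_i$. If this creates a vertex $x'$, the other is extended towards $x'$ repeatedly, until it contains $x'$ or an extension fails.
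\end{itemize}
\end{dfn}

A sample that falls inside a barrier is still used as a target. Only the proposed edge is tested for collision.

\subsection{Run Times}

\begin{dfn}
The \emph{spreading time} $\sigma$ of any of these algorithms is the first iteration that creates a vertex at distance at least $|v-g|/3$ from the root of its tree.

For the \rrt, the \emph{hitting time} $\tau_{\rm hit}$ is the first iteration after which a vertex lies within $\delta/2$ of $g$. The \emph{covering time} $\tau_{\rm cov}$ is the first iteration after which every point of the cluster of $v$ lies within $\min(\epsilon,\delta)$ of a vertex.

For \rrt-Connect, the \emph{connection time} $\tau_{\rm con}$ is the first iteration after which the two trees share a vertex.
\end{dfn}

In the proofs, and throughout Sections~\ref{sec:seal} and~\ref{sec:pin}, we enlarge space by the factor $N$. The cube becomes $[0,N)^d$, the cells become unit cubes, and the step size becomes $s=\epsilon/\delta$. We continue the grid of cells to all of $\R^d$.

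\section{A Sealing Lemma---Explorers}\label{sec:seal}

\subsection{Explorers and Runs}

The direction of a new edge depends on the Voronoi diagram of the whole tree. To avoid tracking this diagram, we let an adversary choose the edges.

\begin{dfn}
Fix $p>0$ and $K\ge1$. An \emph{explorer} consists of independent random elements $\omega_Q$, indexed by the cells, and finite vertex sets $V_0\subset V_1\subset\cdots\subset\R^d$, with $V_0$ deterministic. The value of $\omega_Q$ determines whether $Q$ is \emph{solid}. A cell is \emph{seen} at time $t$ if it is within distance $K+1$ of $V_t$. The $\sigma$-field $\mathcal F_t$ records the cells seen up to time $t$ and their values. We require the following.
\begin{enumerate}
\item At time $t+1$ either nothing happens or the explorer makes a \emph{step}. A step adds one new vertex $x+au$, where $x\in V_t$, $|u|=1$ and $0<a\le K$. The decision, including $x$, $u$ and $a$, is $\mathcal F_t$-measurable.
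\item No step ends in a solid cell.
\item Every cell not seen at time $0$ is solid with probability at least $p$.
\end{enumerate}
\end{dfn}

The $\omega_Q$ need not be identically distributed. The set of cells seen at time $t+1$ is $\mathcal F_t$-measurable, so by induction the unseen values, given $\mathcal F_t$, are independent and have their original laws. This gives two closure properties.
\begin{itemize}
\item[(a)] If $T$ is a stopping time, then given $\mathcal F_T$, on the event $T<\infty$, the process $(V_{T+t})_{t\ge0}$ is an explorer.
\item[(b)] An explorer remains an explorer after conditioning on the event that finitely many specified unseen cells are solid.
\end{itemize}

When $s\le K$, each of our algorithms is an explorer once we fix the samples and the goal-biased iterations. Here $t$ counts attempted extensions, and $V_t$ includes both trees in the case of \rrt-Connect. In the site model, $\omega_Q$ records whether $Q$ is selected, and selected cells are solid. In the lilypad model, $\omega_Q$ is the set of Poisson points in $Q$, and $Q$ is solid if their balls cover it. This has a probability $p=p(d,\mu)>0$. Cells outside the cube are always solid.

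\begin{dfn}
A step from $x$ in direction $u$, made at time $t+1$, is \emph{$R$-clear} if the open ball with centre $x+Ru$ and radius $R$ misses $V_t$. Equivalently,
\begin{equation}\label{eq:clear}
\ip{y-x}{u}\le\frac{|y-x|^2}{2R}\qquad\text{for all }y\in V_t.
\end{equation}
For a linear subspace $E\subset\R^d$, the step is \emph{$(E,R)$-regular} if it is $R$-clear and $\dist(u,E)\le1/R$.

A \emph{chain} is a finite nonempty sequence of steps, each starting at the vertex created by the one before. Its \emph{length} is the sum of the lengths of its steps. It is a chain \emph{from $Q$} if its first step starts in the cell $Q$. An \emph{$(E,R)$-run} is a chain in which the steps that are not $(E,R)$-regular have total length at most $1$. An \emph{$R$-run} is an $(\R^d,R)$-run.
\end{dfn}

Informally, a run is a part of a branch that was grown almost entirely by distant targets. It may begin at any time, and its steps need not be made at consecutive times. Any consecutive part of a run is a run, and an $(E,R)$-run is an $R'$-run for every $R'\le R$.

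\begin{lem}\label{lem:succ}
Fix $E$, $R$ and $L$. Suppose that, for every explorer and every cell $Q$, the probability of an $(E,R)$-run from $Q$ of length at least $L$ is at most $q$. Then for any cells $Q_1,\dots,Q_j$, the probability that there are such runs from $Q_1,\dots,Q_j$, each begun after the previous one has ended, is at most $q^j$.
\end{lem}

\begin{proof}
Put $T_0=0$. Let $T_i$ be the first time at which such a run from $Q_i$ is completed using only steps made after $T_{i-1}$. The event in question implies $T_j<\infty$. By (a), $\PP[T_i<\infty\mid\mathcal F_{T_{i-1}}]\le q$ whenever $T_{i-1}<\infty$.
\end{proof}

\subsection{Runs Enter Unseen Cells}

We first show that a run cannot curl up in a small region. The mean width argument below comes from the theory of self-contracted curves \cite{mp,dddl}. The hypothesis is a polygonal form of the $\lambda$-cone property of Daniilidis, Deville and Durand-Cartagena \cite{ddd}. An induction lets us use their angle estimate for $\lambda$-curves.

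\begin{lem}\label{lem:length}
For each $n\ge2$ there are $\lambda\in(0,\frac12]$ and $A\ge1$ with the following property. Let $X_{j+1}=X_j+a_jU_j\in\R^n$ for $0\le j<m$, where $a_j>0$ and $|U_j|=1$. If
\[
\ip{X_i-X_j}{U_j}\le\lambda|X_i-X_j|\qquad\text{for all }0\le i\le j<m,
\]
then $\sum_j a_j\le A|X_m-X_0|$.
\end{lem}

\begin{proof}
Put $\beta=(2n+2)^{-1/2}$. Let $\alpha$ be the normalized surface measure of a cap $\{\theta\in S^{n-1}:|\theta-\xi|\le\beta/2\}$, where $|\xi|=1$. Set
\[
c=\alpha\beta/4,\qquad A=2/c,\qquad\lambda=\beta^2/A.
\]
For $i\le j$, the hypothesis gives
\begin{equation}\label{eq:two}
|X_{j+1}-X_i|\ge|X_j-X_i|-\lambda a_j,\qquad |X_{j+1}-X_i|\ge a_j/2.
\end{equation}
The first inequality follows from convexity of the norm. For the second, write $b=|X_j-X_i|$ and note that $|X_{j+1}-X_i|^2\ge b^2-2\lambda ba_j+a_j^2\ge(1-\lambda^2)a_j^2$.

We use induction on $m$, the case $m=0$ being trivial. Let $0\le i<j<k\le m$. The path from $X_j$ to $X_k$ has fewer than $m$ steps, so its length is at most $A|X_k-X_j|$. By \eqref{eq:two},
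\[
|X_j-X_i|\le|X_k-X_i|+\beta^2|X_k-X_j|.
\]
Squaring and using the law of cosines, we find that the unit vectors $e_i=(X_k-X_i)/|X_k-X_i|$, $i<k$, have pairwise inner products at least $-\beta^2$.

Fix $k\ge1$ and let $w$ be the point of smallest norm in the convex hull of these vectors. By Carath\'eodory's theorem it is a convex combination of at most $n+1$ of them, so $|w|^2\ge\frac1{n+1}-\beta^2=\beta^2$. Hence $\xi=w/|w|$ satisfies $\ip{\xi}{e_i}\ge|w|\ge\beta$ for every $i<k$. For $\theta$ in the cap about $\xi$, \eqref{eq:two} now gives $\ip{X_k-X_i}{\theta}\ge\beta a_{k-1}/4$ for every $i<k$. Therefore
\[
W_k:=\int_{S^{n-1}}\max_{i\le k}\ip{X_i-X_0}{\theta}\,d\theta
\]
satisfies $W_k-W_{k-1}\ge ca_{k-1}$. Writing $\ell=\sum_ja_j$ and using \eqref{eq:two} again,
\[
c\ell\le W_m\le\max_j|X_j-X_0|\le|X_m-X_0|+\lambda\ell.
\]
Since $\lambda\le c/2$, we get $\ell\le A|X_m-X_0|$.
\end{proof}

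\begin{lem}[Sealing Lemma]\label{lem:seal}
There are $\ell_*$ and $R_*$, depending only on $d$ and $K$, such that the following holds for every explorer and every cell $Q$. If all cells within distance $\ell_*+K$ of $Q$ that are unseen at time $0$ are solid, then every $R_*$-run from $Q$ has length less than $\ell_*$.
\end{lem}

\begin{proof}
Take $\lambda$ and $A$ from Lemma~\ref{lem:length} with $n=d+1$, and put
\[
D=K+1+\sqrt d,\quad \ell_*=A(2D+3+1/\lambda),\quad H=\ell_*+K+D,\quad R_*=H^2/\lambda.
\]
Suppose that there is an $R_*$-run from $Q$ of length at least $\ell_*$. Truncate it so that its length lies in $[\ell_*,\ell_*+K)$. Denote its vertices by $x_0,\dots,x_m$ and its directions by $u_0,\dots,u_{m-1}$.

Let $f_j\le1$ be the total length of those among the first $j$ steps that are not $R_*$-clear. Lift the run to $X_j=(x_j,f_j/\lambda)\in\R^{d+1}$. A clear step has lifted direction $U_j=(u_j,0)$, and \eqref{eq:clear} gives, for $i\le j$,
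\[
\ip{X_i-X_j}{U_j}\le\frac{|x_i-x_j|^2}{2R_*}\le\lambda|X_i-X_j|.
\]
Any other step has $U_j=(\lambda u_j,1)/\sqrt{1+\lambda^2}$. Since $f_i\le f_j$, we again have $\ip{X_i-X_j}{U_j}\le\lambda|X_i-X_j|$. Lifting does not decrease length, so Lemma~\ref{lem:length} yields $\ell_*\le A(|x_m-x_0|+1/\lambda)$. Thus
\begin{equation}\label{eq:far}
|x_m-x_0|\ge2D+3.
\end{equation}

Suppose next that $|y-x_m|\le D$ for some $y\in V_0$. Then $|y-x_j|\le H$ for all $j$. By \eqref{eq:clear} and convexity of the norm, a clear step of length $a$ reduces the distance to $y$ by at most $aH/(2R_*)$. The clear steps together reduce it by at most $1$, and so do the others. Hence $|y-x_0|\le D+2$, contradicting \eqref{eq:far}.

It follows that $\dist(x_m,V_0)>D$, so the cell of $x_m$ is unseen at time $0$. This cell is within $\ell_*+K$ of $Q$ and is therefore solid. But no step ends in a solid cell.
\end{proof}

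The lemma says that a bounded number of solid cells shuts off a given cell forever. It does not matter how many vertices are already nearby, or how many attempts are made later.

\section{Step 1---Growth from Distant Targets}\label{sec:pin}

Sealing every cell reached by a large family of runs would be too unlikely. We will see, however, that only a bounded number of these cells leave the explorer a wide choice of directions. From each of the others, the clear directions lie close to a subspace of lower dimension. We seal the cells of the first kind and treat the rest by induction on that dimension.

\begin{thm}[Pinning]\label{thm:pin}
There are $R,C,c>0$, depending only on $d$, $p$ and $K$, such that for every explorer, every cell $Q$ and every $\ell\ge0$,
\[
\PP\left[\text{there is ever an $R$-run from $Q$ of length at least }\ell\right]\le Ce^{-c\ell}.
\]
\end{thm}

\begin{proof}
We prove the following for $k=0,\dots,d$. There are $R_k,C_k,c_k>0$ such that for every explorer, every $k$-dimensional subspace $E$, every $Q$ and every $\ell$,
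\begin{equation}\label{eq:ind}
\PP\left[\text{there is an $(E,R_k)$-run from $Q$ of length at least }\ell\right]\le C_ke^{-c_k\ell}.
\end{equation}
The theorem is the case $k=d$. For $k=0$ take $R_0=2$. Then no step is regular, and every run has length at most $1$.

Let $k\ge1$, assume the statement for $k-1$, and fix $E$ and $Q$. Let $\pi$ be the orthogonal projection onto $E$. For a large number $L$, to be chosen at the end, put
\[
M_1=\lfloor\sqrt L\rfloor,\qquad\Delta=2L+\sqrt d,\qquad R=\max(R_*,\,2R_{k-1},\,3\Delta^2).
\]
In this proof, ``run'' means $(E,R)$-run. Let $\ell_t$ be the greatest length of a run from $Q$ completed by time $t$, or $0$ if there is none. The main task is to find $\gamma\in(0,1)$, \emph{independent of $L$}, such that for all large $L$ and every stopping time $T$,
\begin{equation}\label{eq:stop}
\PP\left[\ell_t<\ell_T+M_1\text{ for all }t\mid\mathcal F_T\right]\ge\gamma\qquad\text{on }\{T<\infty,\ \ell_T<L\}.
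\end{equation}

\medskip
\noindent\emph{The available directions.}
Condition on $\mathcal F_T$. Let $F\subset V_T$ be the set of end points of the runs from $Q$ completed by time $T$. For $x,y\in F$,
\begin{equation}\label{eq:flat}
|x-y|\le\Delta,\qquad\dist(x-y,E)\le\sqrt d+2(1+L/R)\le\sqrt d+3.
\end{equation}
Call a cell \emph{occupied} if it meets $F$. There are at most $(\Delta+2)^d$ occupied cells. In each occupied cell $Z$ choose a point $x_Z\in F$. For integers $M$ with $\sqrt d+1\le M\le M_1$, define
\[
P(Z,M)=\left\{w\in E:\ |w|\le1,\ \ip{y-x_Z}{w}\le2M\text{ for all }y\in F\right\}.
\]
This is a convex set containing $0$, and it grows with $M$.

Consider a regular step made after time $T$, in direction $u$, from a point $x$ with $|x-x_Z|\le M+\sqrt d$. For $y\in F$ we have $|y-x|\le2\Delta$, so \eqref{eq:clear} gives
\[
\ip{y-x_Z}{\pi u}\le\ip{y-x}{u}+|x-x_Z|+\frac\Delta R\le\frac{2\Delta^2+\Delta}{R}+M+\sqrt d\le2M.
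\]
Thus every such step satisfies
\begin{equation}\label{eq:dir}
\pi u\in P(Z,M).
\end{equation}

\medskip
\noindent\emph{Thin cells.}
Put $\eta=1/(2R_{k-1})$. Call an occupied cell $Z$ \emph{$M$-thin} if $P(Z,M)$ lies within distance $\eta$ of some $(k-1)$-dimensional subspace $E'\subset E$. Otherwise call it \emph{$M$-fat}.

Suppose that $Z$ is $M$-thin and that a run from $Z$, made after time $T$, has length at least $M$. Truncate the run when its length first reaches $M$. All of its steps then start within $M+\sqrt d$ of $x_Z$. By \eqref{eq:dir}, its regular steps satisfy
\[
\dist(u,E')\le1/R+\eta\le1/R_{k-1}.
\]
The truncated run is therefore an $(E',R_{k-1})$-run. The subspace $E'$ is fixed by our conditioning, so the induction hypothesis applies to such runs.

\medskip
\noindent\emph{There are few fat cells.}
If $Z$ is $M$-fat, we can successively choose $w_1,\dots,w_k\in P(Z,M)$, each at distance more than $\eta$ from the span of the earlier ones. The simplex with vertices $0,w_1,\dots,w_k$ has $k$-dimensional volume at least $\eta^k/k!$. It lies in the unit ball, so its surface area is bounded in terms of $k$. Its inradius is therefore at least some $b=b(k,\eta)>0$.

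Fix a $(b/2)$-net $\mathcal N$ of the unit ball of $E$, of size depending only on $k$ and $b$. For each $M$-fat cell $Z$, the set $P(Z,M)$ contains a ball of $E$ of radius $b/2$ centred at some $\xi\in\mathcal N$. If two cells $Z,Z'$ have the same $\xi$, the definition of $P$ gives $|\ip{x_Z-x_{Z'}}{w}|\le2M$ throughout this ball. Hence $|\pi(x_Z-x_{Z'})|\le4M/b$, and by \eqref{eq:flat},
\[
|x_Z-x_{Z'}|\le4M/b+\sqrt d+3.
\]
Consequently
\begin{equation}\label{eq:fat}
\text{the number of $M$-fat cells is at most }BM^d,
\end{equation}
where $B$ depends only on $d$, $k$ and $\eta$.

\medskip
\noindent\emph{Stopping all runs at once.}
Choose an integer $M_0\ge\sqrt d+1$ such that
\[
\sum_{M\ge M_0}B(M+1)^dC_{k-1}e^{-c_{k-1}M}\le\frac14.
\]
This choice does not involve $L$. Let $L$ be so large that
\[
M_1\ge\max(M_0,\ell_*),\qquad(\Delta+2)^dC_{k-1}e^{-c_{k-1}M_1}\le\frac14.
\]
Let $S$ be the event that every cell which is unseen at time $T$, and is within $\ell_*+K$ of $Q$ or of an $M_0$-fat cell, is solid. By \eqref{eq:fat}, the number of cells involved is bounded independently of $L$. So $\PP[S\mid\mathcal F_T]\ge2\gamma$ for some $\gamma>0$ independent of $L$. On $S$, the Sealing Lemma shows that every run made after time $T$, from $Q$ or from an $M_0$-fat cell, has length less than $\ell_*\le M_1$.

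Condition on $S$ as well. By (a) and (b), the process after time $T$ is still an explorer. For each $M_0$-thin cell $Z$, let $M(Z)$ be the largest integer $M\le M_1$ for which it is $M$-thin. If $M(Z)=M<M_1$, then $Z$ is $(M+1)$-fat, so there are at most $B(M+1)^d$ such cells. By the induction hypothesis, the probability that some $M_0$-thin cell $Z$ starts a run of length at least $M(Z)$ after time $T$ is at most
\[
\sum_{M=M_0}^{M_1-1}B(M+1)^dC_{k-1}e^{-c_{k-1}M}+(\Delta+2)^dC_{k-1}e^{-c_{k-1}M_1}\le\frac12.
\]

So, given $\mathcal F_T$, with probability at least $\gamma$ every run made after $T$ from $Q$ or from an occupied cell has length less than $M_1$. Now split any run from $Q$ into its steps up to time $T$ and its later steps. The first part has length at most $\ell_T$. The second, if it is not empty, is a run from $Q$ or from an occupied cell. This proves \eqref{eq:stop}.

\medskip
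\noindent\emph{A bound at scale $L$.}
Put $T_0=0$, and let $T_{j+1}$ be the first time at which $\ell_t\ge\ell_{T_j}+M_1$. Since $\ell_{t+1}\le\ell_t+K$, we have $\ell_{T_j}\le j(M_1+K)$. Let $J=\lfloor L/(M_1+K)\rfloor$. If some run from $Q$ reaches length $L$, then $T_J<\infty$. Applying \eqref{eq:stop} at $T_0,\dots,T_{J-1}$, we see that this has probability at most
\[
q:=(1-\gamma)^{J}.
\]
The bound holds for all explorers, all $k$-dimensional $E$ and all $Q$.

\medskip
\noindent\emph{A bound at all scales.}
We finish with a finite-size argument in the style of Hammersley \cite{hammersley}. Put $\Gamma=(2L+2K+3)^d$. Since $J$ grows like $\sqrt L$ and $\gamma$ is fixed, we can choose $L$ with $\Gamma q\le1/e$. Let $R_k$ be the corresponding value of $R$.

A run of length at least $\ell$ begins with $j=\lfloor\ell/(L+K)\rfloor$ consecutive runs whose lengths lie in $[L,L+K)$. There are at most $\Gamma^j$ possible sequences of starting cells. By Lemma~\ref{lem:succ}, the probability in \eqref{eq:ind} is at most $(\Gamma q)^j\le e^{-j}$. This completes the induction.
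\end{proof}

\section{Step 2---Spreading Times}

We return to the algorithms. Since runs are short, a long branch needs many nearby samples, and they must arrive in the right order.

\begin{thm}\label{thm:lower}
Fix $d\ge2$, and consider the site model with any $p\in(0,1)$ or the lilypad model with any $\mu>0$. There are $c,C>0$, depending only on the model, its density and $d$, such that the following holds. For every step size $\epsilon\in(0,\infty]$ and all deterministic $v,g\in[0,1)^d$ with $|v-g|\ge C\delta$, the \rrt, the goal-biased \rrt\ and \rrt-Connect each satisfy
\[
\PP\left[\sigma\le\frac{c\,|v-g|}{\delta^d\min(\epsilon,\delta)}\right]\le e^{-c|v-g|/\delta}.
\]
\end{thm}

\begin{proof}
Let $\rho=|v-g|/(3\delta)$, which is the distance to be travelled in the enlarged cube. We may assume that $\rho$ exceeds any given constant. Suppose that $\sigma\le n$, and consider the branch leading to the first vertex at distance at least $\rho$ from its root. Until that vertex is created, every target other than a sample $Y_i$ is at distance more than $\rho$ from the tree being extended. For \rrt-Connect, the two trees are also more than $\rho$ apart until then.

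We use the following estimate twice. Given an ordered list of $j$ sets, each of volume at most $a$, the probability that some subsequence of $Y_1,\dots,Y_n$ visits them in order is at most
\begin{equation}\label{eq:order}
\binom nj\left(\frac a{N^d}\right)^j\le\left(\frac{ean}{jN^d}\right)^j.
\end{equation}
We treat long steps first. This will fix the constant $K$.

\medskip
\noindent\emph{Long steps, $s>K$.}
Call a cell \emph{exposed} if a free segment of length $K/2$ starts in it. Such a segment, starting in $Q$, ends in one of at most $(K+3)^d$ cells $Q'$. For each possible $Q'$, fix one segment of length $K/2$ from $Q$ to $Q'$, and mark $\lfloor K/(10\sqrt d)\rfloor$ points on it at spacing $5\sqrt d$. Every segment from $Q$ to $Q'$ meets the closed ball of radius $\sqrt d$ about each mark. The cells meeting one such ball are all solid with probability at least $p'=p^{(2\sqrt d+2)^d}$, and different marks involve disjoint sets of cells. Thus $Q$ is exposed with probability at most
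\[
q=(K+3)^d(1-p')^{\lfloor K/(10\sqrt d)\rfloor}.
\]
Put $\Gamma=(6K+3)^d$, and fix $K\ge2+3\sqrt d$ so large that $2\Gamma\sqrt q\le1/e$. Whether $Q$ is exposed depends only on the cells within $K/2+1$ of $Q$. These events are therefore independent for cells containing points that are pairwise at least $3K$ apart.

Let $m=\lfloor\rho/(3K)\rfloor$ and $j=\lceil m/2\rceil$. View the branch as a polygonal curve. Let $z_1$ be its root, and let $z_{i+1}$ be its last point within distance $3K$ of $z_i$. The points $z_1,\dots,z_m$ occur in order along the branch, and are pairwise at least $3K$ apart. Their cells $Q_1,\dots,Q_m$ form one of at most $\Gamma^m$ sequences.

If $z_i$ lies on an edge of length at least $K$, then $Q_i$ is exposed. Otherwise it lies on an edge of length less than $K<s$. Such an edge ends at its target, which must be a sample within $K$ of $Q_i$. Different indices $i$ give different samples, in increasing order of time. One of these two alternatives holds for at least $j$ indices.

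Fix the sequence of cells and a set of $j$ indices. The first alternative has probability at most $q^j$. By \eqref{eq:order}, so does the second, provided that $n\le qjN^d/(ea)$ with $a=(2K+1)^d$. For such $n$,
\begin{equation}\label{eq:peierls}
\PP[\sigma\le n]\le\Gamma^m\cdot2^m\cdot2q^{m/2}\le2e^{-m}.
\end{equation}
Both $j$ and $m$ are of order $\rho$, so this proves the theorem for $s>K$.

\medskip
\noindent\emph{Short steps, $s\le K$.}
Take $R$ from Theorem~\ref{thm:pin}, and assume that $\rho>2R$. Consider an edge of the branch, grown from $x$ in direction $u$ towards a target $y$ with $|y-x|\ge R$. The open ball with centre $x+Ru$ and radius $R$ lies inside the open ball with centre $y$ and radius $|y-x|$. It therefore contains no vertex of the tree being extended. It lies within $2R$ of $x$, so it contains no vertex of the other tree either. Hence every step of the branch that is not $R$-clear was caused by a sample within distance $R$ of its starting point.

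We now choose new values of $q$, $\Gamma$, $m$ and $j$. Let $q$ be the bound in Theorem~\ref{thm:pin} for length $L$, let $\Gamma=(2L+2K+3)^d$, and fix $L$ so large that $2\Gamma\sqrt q\le1/e$. Put
\[
m=\lfloor\rho/(L+K)\rfloor,\qquad j=\lceil m/2\rceil,\qquad h=\lceil1/s\rceil.
\]
The branch begins with $m$ consecutive chains whose lengths lie in $[L,L+K)$. Their starting cells $Q_1,\dots,Q_m$ form one of at most $\Gamma^m$ sequences. Either at least $j$ of the chains are $R$-runs, or at least $j$ of them are not. Again, fix the sequence of cells and a set of $j$ indices.

For the first alternative, condition on the samples and the goal-biased iterations. The algorithm is then an explorer, and Lemma~\ref{lem:succ} bounds the probability by $q^j$.

For the second, a chain from $Q_i$ that is not an $R$-run has steps of total length more than $1$ that are not $R$-clear. There are at least $h$ such steps, each caused by its own sample within $R+L+K$ of $Q_i$. Thus $jh$ samples visit prescribed sets in a prescribed order, and each set has volume at most $a=(2R+2L+2K+1)^d$. By \eqref{eq:order}, this has probability at most $q^{jh}\le q^j$ provided that
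\[
n\le\frac{q\,j\,h\,N^d}{ea}.
\]
So \eqref{eq:peierls} holds for these $n$. Since $h\ge1/\min(s,1)$ and $j,m$ are of order $\rho$, the theorem follows on returning to the original scale.
\end{proof}

With the same samples and step size, the \rrt* has the same vertices as the \rrt\ \cite{star}. The theorem therefore applies to it as well, when it samples from the whole cube.

\section{Step 3---Covering and Connection Times}

An upper bound requires the free cells to be well connected. Let $p_c(d)$ be the critical probability for site percolation on $\mathbb Z^d$. We call the model \emph{passable} if it is the site model with $1-p>p_c(d)$, or the lilypad model with $\mu\le\mu_0(d)$ for a sufficiently small constant $\mu_0(d)>0$.

\subsection{Short Paths in Clusters}

We use two known results. Two points of $\mathbb Z^d$ are $*$-adjacent if their $\ell^\infty$ distance is $1$.
\begin{itemize}
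\item In supercritical site percolation restricted to a cube of side $b$, with probability tending to $1$ as $b\to\infty$, one open cluster touches all faces and every other cluster has $\ell^\infty$ diameter less than $b/10$ (Penrose and Pisztora \cite{pp}; see also \cite[Section 7.4]{grimmett}).
\item Let $A$ be a $*$-connected subset of a cubical box in $\mathbb Z^d$, and let $U$ be a nearest-neighbour component of its complement in the box. Then the set $\partial U$ of points of $U$ that are $*$-adjacent to $A$ is nearest-neighbour connected (see Tim\'ar \cite[Theorem 4]{timar}).
\end{itemize}
The next lemma is the argument of Antal and Pisztora \cite{ap}. We include it because our paths must stay inside the cube.

\begin{lem}\label{lem:chem}
In a passable model there are $c,C>0$ such that, for large $N$, the following holds with probability at least $1-e^{-cN}$. Any two cells of the same cluster are joined by a path of at most $CN$ free cells.
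\end{lem}

\begin{proof}
Identify the cells with $\{0,\dots,N-1\}^d$. For an integer $a\ge1$, let $m=1+\lceil(N-20a)/a\rceil$. For $z\in\{0,\dots,m-1\}^d$, let $B_z$ be the block of side $20a$ whose lowest corner has coordinates $\min(az_i,N-20a)$. Give a cell $x$ the index $z(x)$, whose $i$-th coordinate is the element of $\{0,\dots,m-1\}$ closest to $\lfloor x_i/a\rfloor-10$. Adjacent cells have equal or adjacent indices. The block $B_{z(x)}$ contains every cell of the cube within $\ell^\infty$ distance $5a$ of $x$.

Call $z$ \emph{good} if the free cells of $B_z$ have a component $\mathcal K_z$ touching all faces, while their other components have $\ell^\infty$ diameter less than $2a$. Otherwise call it \emph{bad}. The probability of being bad is at most a number $q$ that we can make as small as we like. In the site model we take $a$ large, and in the lilypad model we take $a=1$ and $\mu_0$ small. If $z$ and $z'$ are good nearest neighbours, then $\mathcal K_z$ contains a path across the overlap of their blocks, so it meets $\mathcal K_{z'}$.

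Indices in one residue class modulo $23$ are good or bad independently. There are at most $m^dC_1^k$ sets of $k$ indices that are $*$-connected, where $C_1$ depends only on $d$. Hence the probability that some $*$-connected set of at least $2dm$ indices is at least half bad is at most
\[
\sum_{k\ge2dm}m^d(2C_1)^kq^{k/(2\cdot23^d)}\le e^{-m}
\]
for small $q$. Assume that there is no such set.

Let $x$ and $y$ be joined by a simple path of free cells. If the path has $\ell^\infty$ diameter at most $10a$, its length is bounded. Otherwise, each of its cells $w$ with $z(w)$ good belongs to $\mathcal K_{z(w)}$. Take a shortest lattice path from $z(x)$ to $z(y)$. Let $A$ be its $*$-component in the union of this lattice path with the bad indices. At most $dm$ elements of $A$ are good, so $|A|<2dm$. Every index outside $A$ that is $*$-adjacent to $A$ is good.

Consider a maximal stretch of the free path whose indices are outside $A$. These indices stay in one component $U$ of the complement of $A$, and they begin and end in $\partial U$. Since $\partial U$ is connected and good, the stretch can be replaced by a path in $\bigcup_{z\in\partial U}\mathcal K_z$. After these replacements, $x$ and $y$ are joined inside the blocks indexed by $A$ and its $*$-neighbours. Those blocks contain $O(N)$ cells.
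\end{proof}

\subsection{Matching Bounds}

\begin{thm}\label{thm:theta}
Fix $d\ge2$, a passable model of positive density, and $r,\kappa\in(0,1]$. There are $c,C>0$ such that, for all small $\delta$ and every $\epsilon\in[\kappa\delta,\infty]$, the barriers have the following property with probability at least $1-e^{-c/\delta}$. For all centres $v,g$ of cells in a common cluster with $|v-g|\ge r$, and each $\tau\in\{\tau_{\rm hit},\tau_{\rm cov},\tau_{\rm con}\}$,
\[
\frac c{\delta^{d+1}}\le\EE\left[\tau\mid\mathcal O\right]\le\frac C{\delta^{d+1}}.
\]
\end{thm}

\begin{proof}
We begin with the lower bound. For small $\delta$, each of the three times is at least the spreading time of its algorithm. By Theorem~\ref{thm:lower} and Markov's inequality, a fixed pair $v,g$ satisfies
\[
\PP\left[\sigma>c_1N^{d+1}\mid\mathcal O\right]\ge\frac12
\]
except on an event of probability at most $2e^{-c_1N}$. A union bound over the at most $N^{2d}$ pairs gives the lower bound.

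For the upper bound, fix barriers satisfying Lemma~\ref{lem:chem}. We use the chain of balls of Kleinbort et al.\ \cite{kleinbort}. Put $\nu=\kappa/(10\sqrt d)$. In each cell of the cluster of $v$, choose a $\nu$-net of bounded size for the points at distance at least $5\nu$ from the boundary of the cell, and include the centre. Each net point $w$ is joined to $v$ by a polygonal path of length $O(N)$ through cell centres. This path stays at distance at least $5\nu$ from the barriers and from the boundary of the cube. Place points $v=z_0,z_1,\dots,z_k=w$ along it at spacing at most $\nu$, with $k\le C_2N$.

Suppose that the tree has a vertex within $\nu$ of $z_i$ and is extended towards a sample $Y$ within $\nu$ of $z_{i+1}$. The nearest vertex is within $3\nu\le s$ of $Y$. Both it and $Y$ lie within $4\nu$ of $z_{i+1}$, so the segment between them is free and $Y$ becomes a vertex. A sample lands in the required ball with probability $\theta=c_2N^{-d}$. By the Chernoff bound, for $n\ge2C_2N/\theta$, the probability that the chain to some net point is unfinished after $n$ samples is at most
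\[
O(N^d)\,\PP\left[\textnormal{Bin}(n,\theta)<C_2N\right]\le O(N^d)\,e^{-n\theta/8}.
\]
Summing over $n$, all chains are finished in expected time $O(N^{d+1})$. At that time there is a vertex within $\nu$ of $g$, and every point of the cluster is within $5\nu\sqrt d+2\nu\le\kappa\le\min(s,1)$ of a vertex. This bounds $\tau_{\rm hit}$ and $\tau_{\rm cov}$.

In \rrt-Connect, the tree rooted at $v$ receives every second sample, and the argument is unaffected by additional vertices. When this tree adds a sample $Y$ within $\nu$ of $g$, the vertex of the other tree nearest to $Y$ is within $\nu$ of $Y$. The segment between them lies within $2\nu$ of $g$ and is free, so the trees connect.
\end{proof}

With probability tending to $1$, the largest cluster contains a fixed positive fraction of the cells. For the site model see \cite{pp}; for sparse lilypads it follows by comparison with independent sites \cite{lss}. So for a suitable constant $r$, the theorem gives the covering time of the largest cluster from every cell centre in it.

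Anand and Devroye described the lilypad model with a fixed number of balls. Conditioning our Poisson process to have exactly $\lfloor\mu N^d\rfloor$ points multiplies probabilities by at most $O(N^{d/2})$. Hence Theorem~\ref{thm:theta}, and Theorem~\ref{thm:lower} for $|v-g|$ bounded below and $\delta$ small, hold in that version too.

\section{Comparison with Probabilistic Road Maps}

Consider the road map that joins two samples when they are within $2\delta$ of each other and the segment between them is free. Once every ball of radius $\delta/4$ about a cell centre contains a sample, this road map links all the cells of each cluster. By the coupon collector bound, this takes $O(\delta^{-d}\log\frac1\delta)$ samples in expectation.

For a start and goal a constant distance apart, Theorem~\ref{thm:lower} shows that the \rrt\ and \rrt-Connect need more samples by a factor
\[
\Omega\left(\frac1{\delta\log(1/\delta)}\right),
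\]
whatever their step size. The difference lies in the order of the samples. A road map keeps a sample until it becomes useful. A tree can keep a sample only after the frontier has arrived nearby.

\section{Future Work}

Several questions are not settled by our arguments.
\begin{itemize}
\item Does Theorem~\ref{thm:lower} hold when samples are drawn from the free space only, as in \cite{star}? Such samples carry information about unseen cells, so the algorithm is no longer an explorer.
\item Is the lower bound $\delta^{-d}/\epsilon$ tight when $\epsilon=o(\delta)$? This is the analogue of the question in \cite{ad} of whether the tree spreads in time $\Theta(1/\epsilon)$ without barriers, which we do not resolve.
\item How do the constants behave as the density tends to $0$? Ours come from rare sealing events and are extremely small, so they do not predict the problem size at which the slowdown appears in practice.
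\item In the lilypad model, our upper bound concerns clusters of free cells at low density. How long does it take to cover a whole component of the free space, including the parts behind very narrow gaps?
\end{itemize}

\section{Conclusion}

Among site or lilypad barriers of size $\delta$ and any fixed positive density, distant targets cannot sustain the growth of an \rrt. With samples uniform on the cube, the \rrt, the goal-biased \rrt\ and \rrt-Connect all need, with high probability,
\[
\Omega\left(\frac1{\delta^d\min(\epsilon,\delta)}\right)
\]
samples to travel a constant distance. For $\epsilon=\Omega(\delta)$, in the supercritical site model and among sufficiently sparse lilypads, the expected hitting, covering and connection times across the giant cluster are $\Theta(\delta^{-d-1})$ for typical barriers. In these environments, the Voronoi bias and the connect heuristic gain at most a constant factor over the bound obtained from nearby samples alone.

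\end{document}
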